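# A Near-Quadratic ε-Approximation Algorithm for Kinetic Geometric Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A,B$ be sets of $n$ points each, moving in Euclidean space along polynomial trajectories of bounded degree. We prove that an $\varepsilon$-approximate minimum-cost perfect matching can be kept at all times with $O(\varepsilon^{-1}n^2\log^6(n/\varepsilon))$ edge changes in total, independently of the dimension and the spread. This is optimal in $n$ up to logarithmic factors. An exactly optimal matching may change $n^{\Omega(\log n)}$ times, even for linear motion in the plane.

In fixed dimension, if the spread is at most $\Delta$ or the coefficients are integers of magnitude at most $\Delta$, we compute such a sequence of matchings for the time interval $[0,1]$ deterministically in $O(n^2\,\mathrm{poly}(\log n,\log\Delta,1/\varepsilon))$ total time. For the $p$-Wasserstein cost, polynomial spread and fixed $\varepsilon$, we show that the worst-case number of changes in dimension $d\ge2$ is $n^{3-1/p}$ up to logarithmic factors, for every $1\le p\le\infty$.

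**Keywords:** Matching, moving points, approximation algorithms

## 1. INTRODUCTION

Let $A$ and $B$ be sets of $n\ge 2$ red and $n$ blue points in $\mathbb R^d$, and let $P=A\cup B$. Each point $x$ follows a trajectory $x(t)$. The motion has *degree* $s$ if all coordinates are polynomials of degree at most $s$. The cost $w_t(M)$ of a matching $M$ is the total Euclidean length of its edges at time $t$.

A *schedule* divides time into intervals and assigns a perfect red–blue matching to each. It is *$\varepsilon$-approximate* if its cost is at all times within a factor $1+\varepsilon$ of the optimum. A *change* is the insertion of one edge. The *spread* of a motion is the ratio of the largest to the smallest distance between two points during the motion. We ask how many changes are needed and how quickly they can be found. Throughout, $0<\varepsilon\le1/2$.

**Previous work.** For stationary points in fixed dimension, Sharathkumar and Agarwal [15] compute an $\varepsilon$-approximate matching in $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time with high probability. Agarwal et al. [2] obtain such a bound deterministically, and Fox and Lu [9] do so for transportation. Matching under insertions and deletions of points is studied in [5, 13].

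Moving points are the subject of kinetic data structures [4]. There are algorithms for kinetic minimum spanning trees [3], and spanners can be maintained with a near-quadratic number of events, with [12] or without [1] a dependence on the spread. Matchings are harder because one local event can flip an alternating cycle with $\Theta(n)$ edges. Recomputing whenever a distance changes by a factor $1+\Theta(\varepsilon)$ gives $O(\varepsilon^{-1}n^3\log\Delta)$ changes for spread $\Delta$. We know of no earlier subcubic bound, even for linear motion in the plane.

**Our results.** The main result is the following.

**THEOREM 1.** *Every motion of degree $s$ in $\mathbb R^d$ has an $\varepsilon$-approximate schedule on the whole time axis with $O(\varepsilon^{-1}n^2\log^6(n/\varepsilon))$ changes. The constant depends only on $s$. The coefficients are arbitrary reals, and points may collide.*

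Theorem 1 is a combinatorial bound. Its algorithmic counterpart depends polylogarithmically on the spread or on the size of the coefficients.

**THEOREM 2.** *Fix $d$ and $s$. Suppose we are given a motion of degree $s$ in which either all distances lie in $[1,\Delta]$ for $t\in[0,1]$, or all coefficients are integers in $[-\Delta,\Delta]$. An $\varepsilon$-approximate schedule for $[0,1]$ can be reported in chronological order, deterministically, in $O(n^2\,\mathrm{poly}(\log n,\log\Delta,1/\varepsilon))$ total time and $O(n\,\mathrm{poly}(\log n,\log\Delta,1/\varepsilon))$ working space.*

The *$p$-cost* of a matching is the $\ell_p$-norm of its vector of edge lengths. Thus $p=2$ is RMS matching and $p=\infty$ is bottleneck matching. The next theorem needs no knowledge of the future. It bounds changes and not running time.

**THEOREM 3.** *Let $1\le p\le\infty$, and let the points move without collisions along piecewise $C^1$ paths in a normed space. Put*
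$$\Lambda=\sum_{x\ne z}\int_0^1\frac{\|x'-z'\|}{\|x-z\|}\,dt .$$
*An online algorithm keeps an $\varepsilon$-approximate matching for the $p$-cost with $O(n+\varepsilon^{-1}n^{1-1/p}\Lambda\log^2n)$ changes. For Euclidean motion of bounded degree and spread at most $\Delta$, where $\Delta\ge2$, this is $O(\varepsilon^{-1}n^{3-1/p}\log^2n\log\Delta)$.*

The exponents cannot be improved, and approximation is necessary.

**THEOREM 4.** *There are linear motions of $O(n)$ points in the plane, of spread $n^{O(1)}$, with the following properties.*

*(i) For fixed $p\in[1,\infty]$ and $C\ge1$, staying within a factor $C$ of the optimal $p$-cost requires $\Omega(n^{3-1/p})$ changes.*

*(ii) For $p=1$, staying exactly optimal requires $n^{\Omega(\log n)}$ changes.*

The upper bounds rest on three ideas.

- An alternating cycle is at least as long as its diameter. Hence, if the configuration keeps its shape as seen from one matching edge, no cycle through that edge becomes much more profitable. We *freeze* such edges for an interval of time and recurse on the other points (Section 2).
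- At any moment, the edges of any matching together see a deformation rate of at most $g(t)$, for one function $g$ whose integral is near-quadratic. We prove this from the way the complex roots of the squared distances cluster (Section 3).
- Approximate matchings can also be frozen, provided that they are accurate on each part of a suitable partition. This lets us use a near-linear static algorithm (Section 4).

Comparing matchings cycle by cycle is standard; see [15, Lemma 4]. Recursing on time while discarding settled edges follows Eppstein's approach to spanning trees [8]. Section 5 proves Theorem 3 with a multiplicative relative of the adjusted costs of [15]. Section 6 proves Theorem 4.

## 2. FREEZING MATCHING EDGES

For a pair $f=xy$, we also write $f$ for the vector $x(t)-y(t)$, and $|f|$ for its length. Primes denote time derivatives. A set is *balanced* if it has equally many red and blue points, and $\mathrm{opt}_t(S)$ is the optimal cost of a balanced set $S$. The triangle inequality gives the following fact.

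**(I)** Inserting an edge $e$ into a perfect matching, and matching the two former partners to each other, increases the cost by at most $2|e|$.

By (I), a red and a blue point with identical trajectories can be matched permanently, so we remove such pairs. A time is *generic* if only points with identical trajectories coincide. All but finitely many times are generic. Set
$$\ell=\log_2(n/\varepsilon),\qquad \eta=c\,\varepsilon/\ell^2,\qquad \delta=\eta/400,\qquad H=n/\delta^2,$$
where $c=c(s)>0$ is small. In particular, $\eta\le1/10$ and $n^{2\eta}\le2$.

**A slightly concave cost.** An optimal matching may route a long edge through a tiny cluster for a negligible gain. Such a matching is unsafe to freeze. Concave costs discourage these detours (cf. [11]).

**LEMMA 1.** *Let $\alpha=1-\eta$, and let $M$ minimize $\sum_{f\in M}|f|^\alpha$ among the perfect matchings of a balanced set at a fixed time.*

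*(i) Every alternating cycle $\gamma$ has $w(\gamma\cap M)\le n^{2\eta}\,w(\gamma\setminus M)$.*

*(ii) Let $\Pi$ be an alternating path whose first and last edges are in $M$. If $\Pi\cap M$ is divided into two sets of total lengths $X\ge Y$, then $Y\le 5\,w(\Pi\setminus M)/\eta$.*

PROOF. For at most $n$ nonnegative numbers, $(\sum z_i)^\alpha\le\sum z_i^\alpha\le n^\eta(\sum z_i)^\alpha$. Part (i) follows by exchanging the edges of $\gamma$.

For (ii), put $Z=w(\Pi\setminus M)$. Replace $\Pi\cap M$ by $\Pi\setminus M$ together with the edge joining the ends of $\Pi$. By optimality,
$$X^\alpha+Y^\alpha\le n^\eta Z^\alpha+(X+Y+Z)^\alpha\le 3Z^\alpha+(X+Y)^\alpha .$$
Concavity gives $(X+Y)^\alpha\le X^\alpha+\alpha X^{\alpha-1}Y\le X^\alpha+\alpha Y^\alpha$. Hence $\eta Y^\alpha\le3Z^\alpha$, and $Y\le(3/\eta)^{1/\alpha}Z\le5Z/\eta$. ∎

**Quiet edges.** For $e=ab\in A\times B$ and a generic time $t$, define the *activity*
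$$r_e(t)=\min_{\lambda\in\mathbb R}\ \sum_{x\in P:\ |xa|\le H|e|}\frac{|(x-a)'-\lambda(x-a)|}{\max(|xa|,|e|)} .\tag{1}$$
It measures how far the motion near $e$ is from a translation combined with a scaling. We call $e$ *quiet* on an interval $I$ if $\int_I r_e\le\delta$. For a pair $f$ that is not identically zero, let $\lambda_f=(\ln|f|)'$.

**LEMMA 2.** *Let $e=ab$ be quiet on $I$, and let $t_0,t_1\in I$ be generic. Put $u_1(f)=|f(t_1)|/|e(t_1)|$. There is a $\sigma_0>0$ for which $u_0(f)=|f(t_0)|/\sigma_0$ satisfies the following.*

*(i) If $u_1(xa)\ge H/8$, then $u_0(xa)\ge H/16$.*

*(ii) Let $2\le R\le H/4$, and let $E$ be a graph of maximum degree two on points $x$ with $u_1(xa)\le R$. Then $\sum_{f\in E}|u_0(f)-u_1(f)|\le4\delta R$.*

PROOF. Let $\lambda(t)$ be the least minimizer in (1). Let $D_x(t)$ be the term of $x$ in (1), or zero if there is none. The term of $b$ shows that $|\lambda-\lambda_e|\le r_e$. Define
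$$\sigma(t)=|e(t)|\exp\int_{t_1}^t(\lambda-\lambda_e),\qquad u_f=|f|/\sigma,\qquad \sigma_0=\sigma(t_0).$$
Then $\sigma'=\lambda\sigma$ and $1/2<u_e<2$. Since $|f|^2/|e|^2$ is a rational function, $u_f$ extends continuously across the non-generic times, with values in $[0,\infty]$.

If $u_{xa},u_{ya}\le H/2$, then $x$ and $y$ both occur in (1), and
$$|u_{xy}'|\le\frac{|(x-y)'-\lambda(x-y)|}{\sigma}\le D_x\max(u_{xa},2)+D_y\max(u_{ya},2).\tag{2}$$
Let $\bar u_x$ be $u_{xa}$ clipped to $[2,H/2]$. Taking $y=a$ in (2) gives $|(\ln\bar u_x)'|\le D_x$ almost everywhere. So $\bar u_x$ varies on $I$ by a factor of at most $\exp(\delta)<2$, which proves (i).

It also follows that the points in (ii) satisfy $\max(u_{xa},2)<2R$ throughout $I$. Summing (2) over $E$ and integrating gives the bound $4R\int_I r_e\le4\delta R$. ∎

**LEMMA 3.** *Let $S\subseteq P$ be balanced, and let $M$ be the matching of Lemma 1 for $S$ at a generic time $t_0\in I$. Let $F$ be the set of edges of $M$ that are quiet on $I$. Then for every $t\in I$,*
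$$w_t(F)+\mathrm{opt}_t(S\setminus V(F))\le(1+O(\eta\log n))\,\mathrm{opt}_t(S).$$

PROOF. By continuity we may take $t=t_1$ generic. Let $N$ be optimal for $S$ at $t_1$. Call $e\in F$ *long* if $|e(t_1)|\ge\delta\,w_{t_1}(N)/n$. Consider a cycle $\gamma$ of $M\oplus N$ that contains a long edge $e=ab$, and apply Lemma 2 to $e$. We have $u_1(N)\le n/\delta=\delta H$.

We claim that $\gamma$ lies in $Q=\{x:u_1(xa)\le H/4\}$. Suppose not, and take the maximal subpath of $\gamma$ through $e$ that lies in $Q$. At each end, if the edge leaving $Q$ belongs to $M$, append it. Otherwise that edge belongs to $N$, so the subpath already ends with an edge of $M$, at $u_1$-distance at least $H/4-\delta H\ge H/8$ from $a$.

We obtain an alternating path $\Pi$ that begins and ends in $M$ and whose $N$-edges lie in $Q$. By Lemma 2(ii), $u_0(\Pi\setminus M)\le2\delta H$. By Lemma 2(i), both ends of $\Pi$ have $u_0$-distance at least $H/16$ from $a$. The $M$-edges on each side of $a$ therefore have total $u_0$-length at least $H/16-2\delta H\ge H/32$. But Lemma 1(ii) bounds the smaller total by $10\delta H/\eta=H/40$. This proves the claim.

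Let $L=u_1(\gamma)\ge2$. Lemma 2(ii) with $R=\min(L,H/4)$, together with Lemma 1(i), gives
$$u_1(\gamma\cap M)\le n^{2\eta}\bigl(u_1(\gamma\cap N)+4\delta L\bigr)+4\delta L .$$
Since $L=u_1(\gamma\cap M)+u_1(\gamma\cap N)$, we get $w_{t_1}(\gamma\cap M)\le(1+O(\eta\log n))\,w_{t_1}(\gamma\cap N)$.

Switch $N$ to $M$ on all such cycles. The resulting matching contains every long edge. Now insert the other edges of $F$ by (I). This removes no edge of $F$ and costs at most $2\delta\,w_{t_1}(N)$. We obtain a perfect matching that contains $F$ and has the required cost. ∎

## 3. BOUNDING THE NUMBER OF CHANGES

Constants in this section depend only on $s$. The key estimate is the following.

**LEMMA 4.** *There is a function $g\ge0$ with $\int_{\mathbb R}g=O(n^2\log^3H)$ such that $\sum_{e\in M}r_e(t)\le g(t)$ for every generic $t$ and every matching $M$, perfect or not.*

We first derive Theorem 1. We then reduce Lemma 4 to a statement about triples of points, and finally prove that statement.

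**Proof of Theorem 1.** Let $G=\int g$. Starting from $\mathbb R$, repeatedly split each interval into two intervals with equal integrals of $g$. After $h=O(\log(n/\delta))$ levels, every integral is at most $\delta$.

Give the root the set $P$. At a node $I$ with set $P_I$, let $M_I$ and $F_I$ be as in Lemma 3, and give both children the set $P_I\setminus V(F_I)$. At a leaf, every edge is quiet. On each leaf, the schedule uses the union of the sets $F_I$ along the path from the root, which is a perfect matching. By Lemma 3 and induction, its approximation factor is $(1+O(\eta\log n))^{h+1}$. This is at most $1+\varepsilon$ if $c$ is small.

By Lemma 4, at most $\delta^{-1}\int_I g$ edges of $M_I$ are not quiet. The number of changes is therefore at most
$$\sum_I|M_I|\le n+2hG/\delta=O(\varepsilon^{-1}n^2\ell^6).\qquad∎$$

**LEMMA 5.** *There are nonnegative functions $\varphi_0$, $\varphi_f$ and $\varphi_{f,j}$, for all pairs $f$ and all $j\in\mathbb Z$, with*
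$$\int\varphi_0=O(1),\qquad\int\varphi_f=O(\log^2H),\qquad\sum_j\varphi_{f,j}\le O(\log H)\,\varphi_f,$$
*such that at every generic time at which $|xa|,|ya|\in[2^j/H,\ 8H2^j]$,*
$$|\lambda_{xa}-\lambda_{ya}|=O(\varphi_{xa}+\varphi_{ya}+\varphi_{xy,j}+\varphi_0).$$

**Proof of Lemma 4.** Let $\omega_f$ be the speed of the unit vector $f/|f|$. Then $|f'-\lambda f|\le|f|\,(\omega_f+|\lambda_f-\lambda|)$. Almost every hyperplane through the origin is met by $f$ at most $s$ times, so Crofton's formula on the sphere gives $\int\omega_f\le\pi s$.

For $e=ab$, put $\rho_x=|xa|/|e|$ and
$$X_e=\{x:1/H\le\rho_x\le H\},\qquad Y_e=\{y:1/H\le\rho_y\le4H\}.$$
Note that $b\in X_e\subseteq Y_e$. If $0<\rho_x<1/H$, then $\rho_x|\lambda_{xa}-\lambda|\le|\rho_x'|+|\lambda_e-\lambda|/H$. Since $H\ge2n$, every $\lambda$ satisfies
$$r_e\le\sum_x\omega_{xa}+\sum_{x:\,\rho_x<1/H}|\rho_x'|+2\sum_{x\in X_e}|\lambda_{xa}-\lambda| .\tag{3}$$
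Points with the same trajectory as $a$ contribute nothing and are omitted.

We sum (3) over $e\in M$. The first terms are bounded by a sum over all pairs, whose integral is $O(n^2)$. The second terms are bounded by a sum over all triples $(a,b,x)$. A nonconstant $\rho_x$ takes each value at most $2s$ times, so this sum has integral $O(n^3/H)=O(n^2)$.

In the third term, take $\lambda=\lambda_{ya}$ and average over $y\in Y_e$. Let $j(e)=\lfloor\log_2|e|\rfloor$. By Lemma 5, the sum over $M$ is at most a constant times
$$\sum_f\varphi_f+n^2\varphi_0+\sum_{x,y,j}\varphi_{xy,j}\sum_{e\in M:\ j(e)=j,\ x\in X_e}\frac1{|Y_e|}.\tag{4}$$

The innermost sum is at most $1$. Indeed, suppose $e=ab$ and $\tilde e$ both occur in it. Both ends of $\tilde e$ are within $(3H+2)|e|\le4H|e|$ of $a$, and one of them is at distance at least $|\tilde e|/2\ge|e|/4$ from $a$. That end lies in $Y_e$. Since the edges of $M$ are disjoint, $|Y_e|$ is at least the number of terms.

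Replacing the innermost sum by $1$ makes (4) independent of $M$, with integral $O(n^2\log^3H)$. ∎

**Proof of Lemma 5.** For pairs that are identically zero, let all the functions be zero. For any other pair $f$, let $Z_f$ be the multiset of the at most $2s$ complex roots of $|f|^2$. Then
$$2\lambda_f(t)=\sum_{\zeta\in Z_f}\frac1{t-\zeta}.\tag{5}$$
Let $Z$ be the multiset union of all the $Z_f$, so $|Z|=O(n^2)$. Let $K=C_0H^5$ for a large constant $C_0$.

*Calm roots.* For $\zeta\in Z$, let $m_\zeta(r)$ be the number of roots within distance $r$ of $\zeta$. Define
$$U_\zeta=\{r>0:\ m_\zeta(K^2r)\ge\tfrac32\,m_\zeta(r/K^2)\}.$$
The integral of $\ln\bigl(m_\zeta(K^2r)/m_\zeta(r/K^2)\bigr)$ against $dr/r$ is at most $4\ln K\ln|Z|$. Hence
$$\int_{U_\zeta}dr/r=O(\log^2H).\tag{6}$$
Call $\zeta$ *calm* at time $t$ if its *radius* $r=|t-\zeta|$ satisfies $r\notin U_\zeta$ and $r>K^2|\mathrm{Im}\,\zeta|$. By (6), the integral of $1/|t-\zeta|$ over the times at which $\zeta$ is not calm is $O(\log^2H)$.

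The *core* of a calm root $\zeta$ is the closed disk of radius $r/K^2$ about $\zeta$. It has the following property.

**(C)** A disk that misses the core and lies within distance $K^2r$ of $\zeta$ contains fewer than half as many roots as the core.

*Disturbances.* A root $\xi$ *disturbs* a calm root $\zeta$ of radius $r$ if $r/K\le|\xi-\zeta|\le Kr$. Let $\psi_\xi(t)$ be the largest value of $1/r$ over the calm roots that $\xi$ disturbs at time $t$, or zero if there are none. We claim that
$$\int\psi_\xi=O(\log^2H).\tag{7}$$

Consider a dyadic range $[R,2R)$ in which such a radius $r$ occurs at some time. Applying (C) to the disk of radius $r/(2K)$ about $\xi$ gives $m_\xi(2Kr)>2m_\xi(r/(2K))$. Thus $[R,2R)\subseteq U_\xi$, and by (6) only $O(\log^2H)$ ranges occur.

Now take two calm roots that $\xi$ disturbs with radii in this range, possibly at different times. They are within $4KR$ of each other. Their cores must intersect, since otherwise (C) would make each core hold fewer than half as many roots as the other. Hence all the times associated with this range lie in one interval of length $O(R)$. The range contributes $O(1)$ to the integral, which proves (7).

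*The functions.* Set
$$\varphi_f=\sum_{\xi\in Z_f}\Bigl(\frac{\mathbf 1[\xi\text{ is not calm}]}{|t-\xi|}+\psi_\xi\Bigr),\qquad
\varphi_0=\sum_{\xi,\zeta\in Z}\mathbf 1\bigl[\,|t-\zeta|>K|\xi-\zeta|\,\bigr]\frac{|\xi-\zeta|}{|t-\zeta|^2}.$$
Then $\int\varphi_f=O(\log^2H)$ and $\int\varphi_0=O(|Z|^2/K)=O(1)$.

Let $\mu_f(t,r)=\max_{|\tau|\le r}|f(t+\tau)|$. Chebyshev's growth bound for polynomials gives $\mu_f(t,kr)\le(2k)^s\mu_f(t,r)$ for $k\ge1$. Define $\varphi_{f,j}(t)$ as the largest value of $1/r$ over the calm roots that are disturbed by a root of $f$ and whose radius $r$ satisfies
$$K^{-s-1}2^j\le\mu_f(t,r)\le K2^j .\tag{8}$$
It is zero if there is no such root. Each dyadic range of $r$ serves $O(\log H)$ values of $j$. Summing a geometric series over the ranges gives $\sum_j\varphi_{f,j}\le O(\log H)\varphi_f$.

*The inequality.* Expand $\lambda_{xa}-\lambda_{ya}$ by (5), and let $Z^*$ be the multiset union of $Z_{xa}$ and $Z_{ya}$. Call $\zeta\in Z^*$ *clean* if it is calm and no root of $Z^*$ disturbs it. The *group* of a clean root of radius $r$ consists of the roots of $Z^*$ at distance less than $r/K$ from it. All other roots of $Z^*$ are farther than $Kr$ from it, so any two groups are equal or disjoint.

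A root that lies in no group is not clean, so its term is at most $\varphi_{xa}+\varphi_{ya}$ in absolute value. Suppose the group of $\zeta$ has $k_{xa}$ roots of $xa$ and $k_{ya}$ roots of $ya$. Its terms sum to $(k_{xa}-k_{ya})/(t-\zeta)+O(\varphi_0)$. It remains to show that $k_{xa}\ne k_{ya}$ implies $1/r\le\varphi_{xy,j}(t)$.

Assume $k_{xa}<k_{ya}$, and put $J=K/4$ and $t_\pm=\mathrm{Re}\,\zeta+rJ^{\pm1}$. Let $f$ be a pair none of whose roots disturbs $\zeta$, and let $k_f$ of its roots be at distance less than $r/K$ from $\zeta$. Comparing the linear factors of $|f|^2$ at $t$ and at $t_\pm$ gives
$$|f(t_\pm)|=\Theta\bigl(|f(t)|\,J^{\pm k_f/2}\bigr).\tag{9}$$
This applies to $xa$ and $ya$, whose lengths at time $t$ are within a factor $8H^2$ of each other. Since $\sqrt J/H^2$ is larger than any prescribed constant, we have $|ya|\ge2|xa|$ at $t_+$ and $|xa|\ge2|ya|$ at $t_-$. By the triangle inequality,
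$$|xy(t_+)|\,|xy(t_-)|=\Omega\bigl(\sqrt J\,|xa(t)|\,|ya(t)|\bigr).$$
If no root of $xy$ disturbed $\zeta$, then (9) would bound this product by $O(|xy(t)|^2)=O(H^2|xa(t)|\,|ya(t)|)$, a contradiction. So a root of $xy$ disturbs $\zeta$.

Finally we check (8). We have $|xy(t_+)|=\Omega(2^j/H)$ and $|t_+-t|\le Kr$, so the growth bound gives the lower inequality. All roots of $xa$ and $ya$ are at distance at least $r/2$ from $t$. Thus $\mu_{xy}(t,r)=O(|xa(t)|+|ya(t)|)=O(H2^j)$, which gives the upper inequality. Hence $1/r\le\varphi_{xy,j}(t)$. ∎

## 4. ALGORITHM

In this section $d$ and $s$ are fixed. Assume for now that all distances lie in $[1,\Delta]$ on $[0,1]$. We reset $\ell=\log_2(n\Delta/\varepsilon)$ and $\delta=c\,\varepsilon/\ell^2$. We use the theorem of [2] that a $\delta$-approximate matching of $m$ red and $m$ blue points in $\mathbb R^d$ can be computed deterministically in $O(m\,\mathrm{poly}(\log m,1/\delta))$ time.

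A global guarantee is not enough here. Most of the cost may disappear as the points move, exposing errors that were negligible before. We therefore make the guarantee local. The preprocessing is similar in spirit to that used for Euclidean Steiner forest [6].

**LEMMA 6.** *For a balanced set $S$ at a fixed time, we can compute in $O(|S|\,\mathrm{poly}(\ell,1/\varepsilon))$ time a partition into balanced parts $S_i$, with a $\delta$-approximate matching of each part, such that*
$$\mathrm{opt}(S)=\sum_i\mathrm{opt}(S_i)\qquad\text{and}\qquad\mathrm{diam}(S_i)=O(\ell)\,\mathrm{opt}(S_i).$$

PROOF. Start with a $\delta$-approximate matching $M$ of $S$. For each power of two $R\in[1,2n\Delta]$, consider the half-open cubes of side $2R$ with corners in $R\mathbb Z^d$. A cube is *dense* if the edges of $M$ contained in it have total length at least $R/2$. Link two edges if they lie in a common dense cube, and call the connected components *groups*. Each edge lies in $O(\ell)$ cubes, so the groups can be found in near-linear time.

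Let $M^*$ be optimal, let $\gamma$ be a cycle of $M\oplus M^*$, and put $m=w(\gamma\cap M)$. Then $\mathrm{diam}(\gamma)\le w(\gamma)/2\le m$. For the $R$ with $m\le R<2m$, some cube contains $\gamma$, and this cube is dense. Thus $M^*$ matches the points of each group among themselves, and the optimum is additive over the groups.

The diameter of a group $M_i$ is at most the sum of the diameters of its dense cubes, which is $O(\ell)\,w(M_i)$. Compute a new $\delta$-approximate matching of its points. If the new cost is at least $w(M_i)/2$, output these points as a part, with the new matching; their optimal cost is at least $w(M_i)/4$. Otherwise recurse on the group, starting from the new matching. Costs lie in $[1,n\Delta]$ and halve at each recursive call, so the depth is $O(\ell)$. ∎

For an interval $I=[t_0,t_0+\tau]$, a pair $f$ and a point $z\in S$, define
$$D_I(f)=\sum_{k=1}^s\frac{\tau^k}{k!}\|f^{(k)}(t_0)\|_1,\qquad \nu_I(z)=\sum_{x\in S\setminus\{z\}}\frac{D_I(xz)}{|xz(t_0)|}.$$
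Note that $|f(t)-f(t_0)|\le D_I(f)$ for $t\in I$.

**LEMMA 7.** *Let $M$ be the union of the matchings of Lemma 6 at time $t_0$. Let $F\subseteq M$ be a set of edges, each having an endpoint $z$ with $\nu_I(z)\le\delta$. Then for every $t\in I$,*
$$w_t(F)+\mathrm{opt}_t(S\setminus V(F))\le(1+O(\ell\delta))\,\mathrm{opt}_t(S).$$

PROOF. Let $N$ be optimal at time $t$. Merge parts that are joined by edges of $N$, and let $Q$ be one of the resulting sets. Both $M$ and $N$ restrict to perfect matchings $M_Q$ and $N_Q$ of $Q$. Put $W=w_{t_0}(N_Q)$. Additivity implies $\sum_{S_i\subseteq Q}\mathrm{opt}_{t_0}(S_i)\le W$. Hence $w_{t_0}(M_Q)\le(1+\delta)W$, and $Q$ has diameter $O(\ell)W$ at time $t_0$.

Suppose $Q$ contains a point $z$ with $\nu_I(z)\le\delta$. Between $t_0$ and $t$, the cost of any perfect matching of $Q$ changes by at most $\sum_{x\in Q}D_I(xz)=O(\ell\delta)W$. So $w_t(M_Q)\le(1+O(\ell\delta))\,w_t(N_Q)$. Use $M$ on all such sets $Q$ and $N$ elsewhere. The resulting matching contains $F$. ∎

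The algorithm calls SWEEP$([0,1],P)$, where SWEEP$(I,S)$ does the following.

1. Compute the matching $M$ of Lemma 6 for $S$ at the left end of $I$.
2. For every $z\in S$, compute an estimate $\tilde\nu(z)$ with $\nu_I(z)\le\tilde\nu(z)=O(\nu_I(z))$.
3. Insert into the current matching the set $F$ of edges of $M$ that have an endpoint with $\tilde\nu\le\delta$.
4. If $S\setminus V(F)$ is nonempty, call SWEEP on it for the left half of $I$ and then for the right half.
5. Delete $F$.

For step 2, note that $1/|xz|$ is within a constant factor of the sum of $1/R$ over the powers of two $R$ with $\|x-z\|_\infty\le R\le2\Delta$. Also, $D_I(xz)$ is a sum of $sd$ terms of the form $|v_x-v_z|$, where $v_x$ is a scaled Taylor coefficient of $x$. The sum of $|v_x-v_z|$ over the points in a box is given by a constant number of orthogonal range counts and range sums in dimension $d+1$. With range trees, a call therefore takes $O(|S|\,\mathrm{poly}(\ell,1/\varepsilon))$ time, excluding recursion.

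**Proof of Theorem 2.** By Markov's inequality for polynomials, all derivatives of a pair are $O(\Delta)$ on $[0,1]$. Hence $\nu_I(z)=O(n\Delta\tau)$, and the recursion stops at depth $h=O(\log(n\Delta/\delta))$. Lemma 7 gives the approximation factor $(1+O(\ell\delta))^{h+1}\le1+\varepsilon$. The space bound follows because only one path of the recursion is stored.

For the running time, fix a pair $f$ and a level with intervals of length $\tau$. A nonzero coordinate polynomial $q$ of $f$, with roots $\zeta\ne t_0$, satisfies
$$\sum_{k\ge1}\frac{\tau^k}{k!}|q^{(k)}(t_0)|\le|q(t_0)|\Bigl(\prod_\zeta\bigl(1+\tau/|t_0-\zeta|\bigr)-1\Bigr).$$
Thus $\min(1,D_I(f)/|f(t_0)|)=O\bigl(\sum_\zeta\min(1,\tau/|t_0-\zeta|)\bigr)$, where $\zeta$ now ranges over the roots of all coordinates of $f$. The sum of this quantity over the intervals of the level is a harmonic sum, of size $O(h)$.

Consequently, each point $z$ has $\tilde\nu(z)>\delta$ in $O(nh/\delta)$ calls per level. Only such points are passed down. So the sets $S$ have total size $O(n^2h^2/\delta)$, which gives the time bound.

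*Integer coefficients.* Remove red–blue pairs with identical trajectories, and assume $\Delta\ge2$. For each remaining red–blue pair $f$, the polynomial $|f|^2$ has bounded degree and integer coefficients of size $O(\Delta^2)$. By root separation [14], any two distinct roots of these polynomials are at least $\Delta^{-O(1)}$ apart. Let $\kappa=(\varepsilon/(n\Delta))^{C_1}$ for a large constant $C_1$.

If $\mathrm{opt}_t(P)<\kappa^s$, then every edge of an optimal matching has a root within $\kappa$ of $t$. This root is real, because it is within $2\kappa$ of its conjugate. In particular, $t$ is within $\kappa$ of one of the at most $sn$ times $t^*$ at which a fixed red point meets a blue point. Surround each such $t^*$ by a window that extends between $\kappa$ and $2\kappa$ on each side.

Give the $j$th point the additional coordinate $j\varepsilon\kappa^s/(4n^2)$, and run the algorithm on the lifted motion. Its spread is $(n\Delta/\varepsilon)^{O(1)}$. Outside the windows, lifting changes each matching's cost by at most $\varepsilon\,\mathrm{opt}_t(P)/2$.

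Inside a window, root separation gives $|f(t)|=(1\pm\varepsilon)C_f|t-t^*|^{k_f}$ with an integer $k_f$ and $\Delta^{-O(1)}\le C_f\le\Delta^{O(1)}$. So each matching $M$ costs $(1\pm O(\varepsilon))C_M|t-t^*|^{k_M}$, where $k_M=\min_{f\in M}k_f$ and $C_M$ is the sum of $C_f$ over the edges attaining this minimum. A matching that is $\varepsilon$-approximate at one time $t\ne t^*$ of the window maximizes $k_M$, and subject to that minimizes $C_M$ within a factor $1+O(\varepsilon)$. We use this one matching throughout the window. This takes $O(n)$ further static computations. Rescaling $\varepsilon$ completes the proof. ∎

## 5. UNKNOWN TRAJECTORIES AND $p$-COSTS

We prove Theorem 3 for finite $p$, with constants independent of $p$. The case $p=\infty$ follows by taking $p=\Theta(\varepsilon^{-1}\log n)$. Let $h=\lceil\log_2n\rceil$ and $\delta=c\,\varepsilon/h$.

Each point $z$ has a clock that runs at the rate
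$$n^{1-1/p}\sum_{x\ne z}\frac{\|x'-z'\|}{\|x-z\|}$$
and *ticks* at every positive multiple of $\delta$. Number all ticks $1,2,\dots$ in order of their times $t_i$, and let $t_0=0$. There are $T\le n^{1-1/p}\Lambda/\delta$ ticks.

At time $t_i$ we switch to a matching $M_i$ of minimum $p$-cost under the *adjusted lengths* $c_i(f)\,\|f(t_i)\|$. If $2^h$ divides $i$, then $c_i\equiv1$. Otherwise let the *parent* $i^-$ be $i$ minus the largest power of two that divides $i$, and set
$$c_i(f)=\begin{cases}c_{i^-}(f)&\text{if }f\in M_{i^-},\\(1+10\delta)\,c_{i^-}(f)&\text{otherwise.}\end{cases}$$
All multipliers lie between $1$ and $(1+10\delta)^h\le2$. Between consecutive ticks, each distance changes by a factor of at most $\exp(\delta)$. The schedule is therefore $\varepsilon$-approximate when $c$ is small.

**LEMMA 8.** *If none of the ticks $i^-+1,\dots,i$ belongs to $z$, then $z$ has the same partner in $M_i$ and $M_{i^-}$.*

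PROOF. Otherwise $z$ lies on a cycle $\gamma$ of $M_i\oplus M_{i^-}$. Using the multipliers $c_{i^-}$, let $X$ and $Y$ be the $p$-costs of $\gamma\cap M_{i^-}$ and $\gamma\cap M_i$ at time $t_{i^-}$. Let $\tilde X$ and $\tilde Y$ be the same quantities at time $t_i$. The optimality of the two matchings gives $X\le Y$ and $(1+10\delta)\tilde Y\le\tilde X$.

By Hölder's inequality, $\gamma$ has diameter at most $n^{1-1/p}Y$ at time $t_{i^-}$. The clock of $z$ advances by at most $\delta$. So the displacements of the points of $\gamma$ relative to $z$ sum to at most $2\delta Y$. Hence $\tilde X\le(1+4\delta)Y$ and $\tilde Y\ge(1-4\delta)Y$. Since $Y>0$, we get $(1+10\delta)(1-4\delta)\le1+4\delta$, which is false for $\delta<1/20$. ∎

The index $i^-$ is either $i-1$ or an ancestor of $i-1$. By Lemma 8, passing from $M_{i-1}$ to $M_i$ takes at most $i-i^-$ changes. If $2^h$ divides $i$, it takes at most $n\le2^h$ changes. The total is at most $n+(h+1)T$, as claimed.

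For Euclidean motion of degree $s$, we have $|f'|/|f|\le\omega_f+|\lambda_f|$, and $|f|$ has at most $2s$ monotone pieces. Hence $\Lambda=O(n^2\log\Delta)$. This proves Theorem 3.

## 6. LOWER BOUNDS

**Proof of Theorem 4(i) for $p=1$.** We use the projections of an alternately colored regular polygon, a classical configuration in discrete tomography. For $0\le j<2n$, put point $j$ at
$$\bigl(\cos(j\pi/n)+t\sin(j\pi/n),\ j/n^6\bigr),$$
and color it by the parity of $j$. For $0\le k<\lfloor n/4\rfloor$, let $\theta_k=(2k+1)\pi/(2n)$.

At time $\tan\theta_k\in[0,1]$, the first coordinate of point $j$ is $\cos(j\pi/n-\theta_k)/\cos\theta_k$. The points $j$ and $2k+1-j\pmod{2n}$ share this coordinate, and distinct values differ by $\Omega(n^{-2})$. This pairing costs $O(n^{-4})$, so for large $n$ every $C$-approximation must use it. The pairings for different $k$ have no edge in common, which gives $\Omega(n^2)$ changes. ∎

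**Proof of Theorem 4(i) for $p>1$.** A *site* is a red and a blue point at the same position. Let $\beta=1/(8C)$. Let $m$ be a multiple of $4$ close to $c\,n^{1-1/p}$, for a small constant $c$.

The *upper frame* consists of the following segments:

- the rail $[-m,m]\times\{2\}$;
- the teeth $\{x\}\times[1,2]$, for $x=4,8,\dots,m$;
- the post $\{-m\}\times[\beta/2,2]$.

The *lower frame* is its mirror image in the horizontal axis. Place $O(n)$ stationary sites along the frames, including all endpoints and junctions, at spacing at most $m/n$. Add one red point at $(0,2)$ and one blue point at $(0,-2)$.

A *bridge* consists of $k+1$ equally spaced sites on a vertical segment from height $-1$ to height $1$, where $k$ is a large constant. Let $n$ bridges, spaced $10m$ apart, pass horizontally at a common speed. Call a time *closed* if a bridge is aligned with a tooth, and *open* if a bridge is midway between two teeth. Open and closed times alternate $\Omega(nm)$ times.

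A path of sites between the two extra points yields a perfect matching by shifting partners along the path. A path of length $O(m)$ on the frames has $p$-cost $O(m/n^{1-1/p})=O(c)$, and a bridge has $p$-cost $2k^{1/p-1}$. For suitable $c$ and $k$, the optimum is therefore at most $\beta/(4C)$ at closed times. At open times it is at most $2\beta$, by the route through the posts.

So a $C$-approximation has $p$-cost less than $\beta$ at closed times and at most $1/2$ at open times, in both cases with constant slack. Let $M_{\rm cl}$ and $M_{\rm op}$ be matchings with these bounds at a closed and an open time.

Take $u\in(0,m-1)$ such that no point lies on the line $x=-u$. The upper frame has an even number of points to the left of this line and an odd number to the right. In $M_{\rm cl}$, the only edges short enough to leave the left set are edges of the upper rail that cross the line. In $M_{\rm op}$, the same holds for the right set. The two matchings thus have different parities of such edges.

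Hence, for almost every $u$, a stationary edge of $M_{\rm cl}\oplus M_{\rm op}$ crosses the line. These edges have total length at least $m-1$ and $p$-cost at most $1$. By Hölder's inequality, there are $\Omega(n)$ of them. The total number of changes is $\Omega(n^2m)=\Omega(n^{3-1/p})$.

Finally, shift each trajectory vertically by $O(n^{-3})$ so that all heights differ by at least $n^{-4}$. The spread becomes polynomial, and the slack absorbs the $o(1)$ change in the cost of each matching. ∎

**Proof of Theorem 4(ii).** Extending Carstensen's bound for general graphs [7], Gajjar and Radhakrishnan [10] construct an $N$-vertex planar directed acyclic graph with the following property. Its edge weights $w_e(t)$ are linear in $t$, and the shortest distance from a source to a sink has $N^{\Omega(\log N)}$ linear pieces. We realize this graph by moving points.

Delete everything that lies on no source–sink path. The incoming edges at each vertex $v$ are then consecutive in the embedding. Otherwise an undirected cycle through ancestors of $v$ and one through descendants of $v$ would cross at $v$ and meet nowhere else. Using zero-weight binary trees, we may thus assume that all in-degrees and out-degrees are at most two.

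Split each vertex into a blue entry and a red exit, joined by an edge of weight zero. Keep only the exit of the source and the entry of the sink. The result is a planar bipartite graph of maximum degree three. By acyclicity, its perfect matchings correspond to the source–sink paths, with the same weights.

Draw this graph without crossings along the lines of a grid of polynomial size [16]. Scale the drawing by $20$, and place points at unit spacing along it. On each drawn edge, in the interior of a long straight stretch, replace one unit step by the other two sides of an equilateral triangle. Each edge is now a path with an odd number of unit *links*, so the coloring extends alternately along it. All other red–blue distances are at least $\sqrt2$.

The perfect matchings that use only links correspond to those of the bipartite graph. On each edge $e$, pick one more point inside the straight stretch, away from the triangle, and displace it along the stretch by $\kappa w_e(t)/2$. Choose the direction so that the link used when $e$ is selected has length $1+\kappa w_e(t)/2$. The other link at this point then has length $1-\kappa w_e(t)/2$.

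Restrict $t$ to a bounded interval whose interior contains all breakpoints, and take $\kappa>0$ small. Then optimal matchings use only links. The cost of such a matching is a fixed linear function of $t$ plus $\kappa$ times the weight of the corresponding path. Hence $N^{\Omega(\log N)}$ different matchings are needed. The number of points and the spread are $N^{O(1)}$. ∎

## 7. CONCLUSION

We have shown that a near-optimal Euclidean bipartite matching can follow a bounded-degree polynomial motion with near-linearly many changes per point on average. Under the assumptions of Theorem 2, the total time is that of about $n$ static computations. The proofs of Theorems 1 and 3 make no essential use of the colors, so these theorems also hold for non-bipartite perfect matching. We have not tried to minimize the logarithmic factors. Two questions remain.

- Can the schedule of Theorem 1 be computed in $O(n^2\,\mathrm{poly}(\log n,1/\varepsilon))$ time in fixed dimension, with no dependence on $\Delta$?
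- Is there a kinetic data structure with a near-quadratic number of events that also handles each event, and each change of flight plan, in polylogarithmic worst-case time?
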